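# The Lifetime of Indistinguishability in Tuning without Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy preserving gossip learning, every noisy update of a shared residual network is projected so that the outputs at the protected samples do not move. The privacy of the learner rests on other inputs behaving like its own under all shared controls. We determine how long such ambiguity lasts. Consider the tanh residual network with $T$ layers, input dimension $\bar n$ and output dimension $n_o$, of width at least $\bar n+3n_o$. Almost surely, any $\lfloor\bar n/n_o\rfloor+1$ consecutive projected updates after the first determine the protected inputs exactly. This holds for every dataset, initial control and noise level, provided the number of protected output values is at most a fraction $1-8/T$ of the number of parameters. Conversely, no estimator exactly recovers a random input that has been protected for fewer than $\bar n/n_o$ updates. For exact tuning, the indistinguishability set collapses at the same threshold to the protected samples that carry the learner's label. The main step uses the Ax–Schanuel theorem to show that protecting a dataset constrains no other input.

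## 1 Introduction

Tuning without Forgetting (TwF) trains a neural ODE on one sample at a time, using only updates that leave the outputs at earlier samples unchanged [2, 3]. Bayram, Belabbas and Başar [1] build a private distributed algorithm on it. A teacher releases a gradient with Gaussian noise, the protected agents project it by gossip, and a learner applies the result. They measure the privacy of the learner by its *indistinguishability set*, which consists of the inputs that every shared control sends to the learner's label. They show that this set contains every protected sample with that label.

We ask what else the set contains, and for how long. An observer can test whether an input is unaffected by an update. The protected inputs pass every such test, so they are concealed only by the other inputs that also pass. If protecting a large dataset incidentally protected other inputs, these could provide permanent cover. We prove that this does not happen, even when the network is almost full.

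Differences between versions of a model are known to leak the data added between them [4]. Here the leak concerns the data that are held fixed. The closest identifiability results that we know use the span of the training features of a single trained model. For $N=O(\bar n)$ random samples, Iurada et al. [5] show that this span approximately locates the samples when the number of random features is much larger than $N\bar n$. Tansley and Cartis [6, Thm. 4.2] obtain exact identification in deep networks with anchored weight decay when the first hidden layer has width at least $N+\bar n+1$. Both results need more neurons in one layer than there are samples. Ours allows about $Tn^2/n_o$ arbitrary samples at width $n$. It uses only $\lfloor\bar n/n_o\rfloor+1$ update vectors, each taken at a different control.

The passage from a rank condition to a number of observations is a known dimension count, used by Sontag [7] and in the finite witness theorem [8]. The work lies in the rank condition, which must hold at all candidate inputs at once and along a data-dependent trajectory. It is a finite-depth relative of universal nonsingular controls [9] and of the generalized trisecant lemma [10]. The Jacobian rank results in [11, 12] concern generic samples, or the parameter derivatives as functions of the input, and do not give this uniformity. We obtain it from Ax's theorem [13].

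We contribute the following:

- We prove that, outside a set of controls of explicit codimension, the output at every unprotected input can be moved in every direction without forgetting. The admissible number of samples is optimal up to the factor $1-8/T$.
- We show that the algorithm of [1] discloses an input once it has been protected for more than $\bar n/n_o$ updates, and we prove a matching converse.
- We determine the indistinguishability set under exact TwF for almost all labels, and for all labels when the network is deep enough.

## 2 Preliminaries

Let $X=\{x^1,\dots,x^N\}\subset\mathbb R^{\bar n}$ be distinct inputs with labels $y^r\in\mathbb R^{n_o}$, including any fictitious samples. We regard $\mathbb R^{\bar n}$ as a subspace of $\mathbb R^n$ by appending zeros.

**Residual network model.** We use the network on which the algorithm of [1] is run:
$$x_{j+1}=x_j+h\tanh(u_j\tilde x_j),\qquad \tilde x_j=(x_j,1),\qquad j=0,\dots,T-1. \tag{1}$$
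Here $h=1/T$ and $u_j=[W_j\ \ b_j]\in\mathbb R^{n\times(n+1)}$. With $p=n(n+1)$, the control $u$ lies in $\mathcal U=\mathbb R^{pT}$. The entries of $u_j\tilde x_j$ are the *preactivations*. Let $\mathcal U_0$ be the set of controls with $h\|W_j\|_2<1$ for all $j$. For these controls, each layer is injective and has an invertible Jacobian.

For a linear readout $R$ onto $\mathbb R^{n_o}$ and $x_0=x$, put $F(u,x)=Rx_T$ and $L(u,x)=\partial_uF(u,x)$. For a finite set $X'$, let
$$\ker(u,X')=\{v\in\mathcal U\mid L(u,x)v=0\text{ for all }x\in X'\},$$
and let $P^u_{X'}$ be the orthogonal projection onto this space. We call $u$ *regular for $X'$* if the rows of the matrices $L(u,x)$, $x\in X'$, are jointly linearly independent.

**The learning algorithm.** At iteration $k$, a nonempty set $X_k\subset X$ is protected and the teacher releases $\xi^k\in\mathcal U$. As in the analysis of the middle loop in [1], we take the gossip averages to be exact. With step size $\alpha>0$ and $S$ rounds of projection, the update is
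$$u^{k+1}=u^k-\alpha\big(\tilde T^{u^k}_{X_k}\big)^S\xi^k,\qquad \tilde T^u_{X'}=\frac1{|X'|}\sum_{x\in X'}P^u_{\{x\}}. \tag{2}$$
We allow $S=\infty$, in which case the power means its limit $P^{u^k}_{X_k}$.

**Assumption 1.** $n\ge\bar n+3n_o$ and $Nn_o\le(T-8)p$.

**Assumption 2.** The control $u^0$ is arbitrary and $|X_0|\le2$. The set $X_k$ is determined by the data and the past. Given the data and the past, $\xi^k$ has a density on $\mathcal U$.

The algorithm of [1] satisfies Assumption 2, because it starts with the learner's real and fictitious samples and adds nondegenerate Gaussian noise.

**Definable sets.** By *definable* we mean definable with real parameters in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. This covers every set described by a first-order formula in polynomials and $\tanh$. We use the following facts [14, 15].

- **(D1)** A definable set is a finite union of analytic manifolds, and its dimension is the largest of theirs. A definable family of nonempty sets has a definable selection. A definable map is analytic on the pieces of some such decomposition of its domain.
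- **(D2)** Let $H\subset Y\times V$ be definable. The set $Y_e$ of points whose fiber in $H$ has dimension $e$ is definable, and the part of $H$ above it has dimension $\dim Y_e+e$.

In particular, a definable subset of a manifold is null exactly when it has smaller dimension. A negative upper bound on a dimension means that the set is empty.

## 3 Main Results

### 3.1 Protection Does Not Extend to Other Inputs

**Definition 1.** A control $u$ *separates* $X$ if it is regular for $X\cup\{z\}$ for every $z\in\mathbb R^{\bar n}\setminus X$. Let $\mathcal N(X)$ be the set of controls that do not separate $X$.

At a separating control, $L(u,z)$ maps $\ker(u,X')$ onto $\mathbb R^{n_o}$ whenever $X'\subset X$ and $z\notin X'$.

**Theorem 1.** *Let $X$ be any set of $N$ distinct inputs.*

*(a) If $n\ge\bar n+n_o$ and $Nn_o\le(T-8)p$, then $\mathcal N(X)$ has codimension at least $n-\bar n-n_o+1$.*

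*(b) With $T_0=\lceil N/(n+1)\rceil+11$, the set $\mathcal N(X)\cap\mathcal U_0$ has codimension at least $n\lfloor T/T_0\rfloor-\bar n$.*

All four theorems of this section are proved in Section 4. A separating control can exist only if $(N+1)n_o\le pT$, so the range in (a) is optimal up to the factor $1-8/T$.

### 3.2 Recovery of the Protected Inputs

Let $v^t=P^{u^t}_{X_t}\xi^t$. For a window of $K\ge1$ updates, define
$$Z_{k,K}=\{z\in\mathbb R^{\bar n}\mid L(u^t,z)v^t=0\text{ for }k\le t<k+K\},\qquad X_{k,K}=\bigcap_{k\le t<k+K}X_t .$$
Clearly $X_{k,K}\subset Z_{k,K}$. When $S=\infty$ we have $v^t=(u^t-u^{t+1})/\alpha$, so $Z_{k,K}$ is determined by the shared controls alone. The observer needs neither the labels nor $N$.

**Theorem 2.** *Under Assumptions 1 and 2, almost surely, for all $k,K\ge1$,*
$$\dim(Z_{k,K}\setminus X_{k,K})\le\bar n-Kn_o .$$
*Thus $Z_{k,K}$ is finite if $Kn_o=\bar n$, and $Z_{k,K}=X_{k,K}$ if $Kn_o>\bar n$.*

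The inputs can also be assigned to their owners. Suppose that one agent joins the protected set at iteration $k\ge2$ and stays for $K>\bar n/n_o$ updates. Its input is then the only point of $Z_{k,K}\setminus Z_{k-1,K+1}$, however much noise it added as a teacher.

Truncating the projection does not stop an agent who takes part in it. The following corollary uses only the consensus values, so it applies even if the gossip is perfectly secure.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $S>Nn_o$, $k\ge1$ and $Kn_o>\bar n$. Almost surely, $X_{k,K}$ is determined by the controls $u^t$ and the consensus values $\beta^s=(\tilde T^{u^t}_{X_t})^s\xi^t$, $0\le s\le S$, of the window.*

*Proof.* We recover $v^t$ by minimal polynomial extrapolation [16]. Drop the indices. The symmetric matrix $\tilde T$ has fixed space $V=\ker(u^t,X_t)$, and $\dim V^\perp\le Nn_o$. The differences $\beta^s-\beta^{s+1}$, $0\le s\le Nn_o$, lie in $V^\perp$ and are therefore dependent. Their first dependence gives the polynomial $g$ of least degree with $g(\tilde T)(I-\tilde T)\xi=0$. Its roots are eigenvalues of $\tilde T$ on $V^\perp$, so $g(1)\ne0$. Since $g(\tilde T)\xi\in V$, we have $g(\tilde T)\xi=Pg(\tilde T)\xi=g(1)v^t$. The left side is a known combination of the $\beta^s$. Now apply Theorem 2. $\square$

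The threshold cannot be lowered by a better estimator, even one that sees every control since the start.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $S=\infty$. Draw $x^q$ from a density, keeping $u^0$, $X_0\not\ni x^q$ and the other inputs fixed. Let $K_t$ be the number of $k<t$ with $x^q\in X_k$. For every $t$ and every Borel map $\hat x$,*
$$\Pr\big[\hat x(u^0,\dots,u^t)=x^q\ \text{ and }\ K_tn_o<\bar n\big]=0 .$$

### 3.3 The Indistinguishability Set of the Learner

A projected linear step preserves outputs to first order. The learner's guarantee in [1] concerns exact TwF, in which the controls remain on the memorizing manifold [3]. For $y=(y^1,\dots,y^N)$, let
$$\mathcal M_y=\{u\text{ regular for }X\mid F(u,x^r)=y^r\text{ for all }r\}.$$
When nonempty, this is a manifold of codimension $Nn_o$. For a sequence $\Gamma$ of controls, the set introduced in [1] is
$$\mathcal I_\Gamma(x^\ell)=\{z\in\mathbb R^{\bar n}\mid F(u,z)=y^\ell\text{ for all }u\in\Gamma\}.$$
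We call $\Gamma=(u^1,\dots,u^K)$ a *noisy exact sequence* if each $u^k$ has a density on $\mathcal M_y$, given the data and its predecessors. An example is a sequence of Gaussian tangent steps, each mapped to $\mathcal M_y$ by a local diffeomorphism.

**Theorem 4.** *Let $\Gamma$ be a noisy exact sequence of length $K$. Suppose that one of the following holds:*

*(a) the hypotheses of Theorem 1(a) hold, and $y$ lies outside a certain null set that depends only on $X$ and the network;*

*(b) $y$ is arbitrary, $\Gamma\subset\mathcal U_0$, and $n\lfloor T/T_0\rfloor>Nn_o+\bar n$.*

*Then, almost surely, $\dim(\mathcal I_\Gamma(x^\ell)\setminus X)\le\bar n-Kn_o$. In particular, if $Kn_o>\bar n$, then*
$$\mathcal I_\Gamma(x^\ell)=\{x^r\in X\mid y^r=y^\ell\}. \tag{3}$$
*Conversely, if $x^\ell$ is drawn from a density with the labels and the other inputs fixed, every noisy exact sequence satisfies $\dim\mathcal I_\Gamma(x^\ell)\ge\bar n-Kn_o$ almost surely.*

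By (3), the points exhibited in [1] eventually make up the whole set. If only the fictitious sample shares the learner's label, the set consists of $x^\ell$ and that sample, which [1] places close to $x^\ell$.

## 4 Proofs

We first treat one additional input. In the next proposition, the step $h>0$ is arbitrary and $R$ is any linear map from $\mathbb R^n$ onto $\mathbb R^m$.

**Proposition 1.** *Let $x^0,\dots,x^N\in\mathbb R^n$ be distinct, with $N\ge0$, and let $X=\{x^1,\dots,x^N\}$. Put*
$$\mathcal N(x^0,X)=\{u\in\mathcal U\mid L(u,x^0)\ker(u,X)\ne\mathbb R^m\}.$$
*(a) If $Nm\le(T-8)p$, this set has codimension at least $n-m+1$.*

*(b) If $Nm\le(T-11)p$, its intersection with $\mathcal U_0$ has codimension at least $n$.*

We use two published results.

**Ax's theorem** [13, Thm. 3]. *Let $f_1,\dots,f_s$ be real analytic functions on a connected open subset of $\mathbb R^e$ that are linearly independent over $\mathbb Q$ modulo constants. The transcendence degree of $\mathbb R(f_1,\dots,f_s,\exp f_1,\dots,\exp f_s)$ over $\mathbb R$ is at least $s$ plus the generic rank of the Jacobian of $(f_1,\dots,f_s)$.*

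A function is transcendental over a field of functions if its differential is outside the span of their differentials. Hence adjoining the $e$ coordinates gives transcendence degree at least $s+e$.

**Dimension of a leading ideal** [17, Chs. 5, 11]. *Let $z=(z_1,\dots,z_n)$ generate an extension of transcendence degree $d$ of a field $\mathbb K$, and fix a graded monomial order on $\mathbb K[Y_1,\dots,Y_n]$. There is a set $J$ of $d$ indices such that no nonzero polynomial vanishing at $z$ has a leading monomial involving only the $Y_a$ with $a\in J$.*

**Proof of Proposition 1.** Suppose that the claim fails. By (D1), there are a connected analytic submanifold $\Sigma\subset\mathcal U$ of codimension $\gamma$ and an analytic map $c:\Sigma\to\mathbb R^m$, with one entry identically $1$, such that
$$c(u)^\top L(u,x^0)v=0\qquad\text{for all }u\in\Sigma,\ v\in\ker(u,X). \tag{4}$$
In case (a), $\gamma\le n-m$. In case (b), $\gamma\le n-1$ and $\Sigma\subset\mathcal U_0$. We will prove
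$$(T-3)p-Nm\le2n(2\gamma+m-1)+(n+1)(\gamma+m-1). \tag{5}$$
The right side is less than $5p$ in case (a) and less than $8p$ in case (b), which is the required contradiction.

Steps 1–3 show that the states $z_j:=x^0_j$ are nearly algebraically independent over the states of $X$. Steps 4 and 5 show that (4) imposes many polynomial equations on them. All fields below are subfields of the fraction field of the analytic functions on $\Sigma$.

*Step 1: Coordinates on $\Sigma$.* List the entries of $u$ layer by layer. Shrink $\Sigma$ so that the differentials of every initial segment of the list have constant rank. Call an entry *free* if it raises this rank. After shrinking again, the free entries are coordinates that range over a box. Every other entry is a function of the free entries that precede it.

Let $\gamma_j$ count the entries of $u_j$ that are not free, so that $\sum_j\gamma_j=\gamma<n$. At least $n-\gamma_j\ge1$ rows of $u_j$ consist entirely of free entries. We call them *free rows*.

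Let $\tilde X_j$ be the $(N+1)\times(n+1)$ matrix with rows $\tilde x^0_j,\dots,\tilde x^N_j$. If these rows are distinct, the functions $1$ and $w\mapsto\tanh(w^\top\tilde x^i_j)$ are linearly independent on every open set. This is the usual pole argument, as in [18]. A relation would extend to all $w=(\omega,b)$ by analyticity. Choose $\omega$ so that the numbers $\omega^\top x^i_j$ are distinct. The functions $b\mapsto\tanh(\omega^\top x^i_j+b)$ then have disjoint nonempty sets of complex poles, so the relation is trivial.

If row $a$ of $u_j$ equals $w^\top$, then column $a$ of $\tilde X_{j+1}$ is $\big(x^i_{j,a}+h\tanh(w^\top\tilde x^i_j)\big)_i$. This gives the following property.

$(\ast)$ *Fix the layers before $j$, and suppose that the rows of $\tilde X_j$ are distinct. As a free row $a$ of $u_j$ varies, no nonzero linear functional is constant on column $a$ of $\tilde X_{j+1}$. The columns belonging to the other free rows do not change.*

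Apply $(\ast)$ to differences of two entries. By induction on $j$ and analyticity, the rows of every $\tilde X_j$ are distinct on a dense open subset of $\Sigma$. Shrink the box so that this holds throughout.

*Step 2: Linear relations among preactivations.* A linear combination of preactivations has the form $\sum_j\langle u_j,Q_j\tilde X_j\rangle$ with $Q_j\in\mathbb R^{n\times(N+1)}$. Let $\mathcal R$ be the space of tuples $(Q_1,\dots,Q_{T-1})$ such that, for some $Q_0$, this sum is constant on $\Sigma$. We claim that
$$\dim\mathcal R\le\gamma. \tag{6}$$
For $j\ge1$, let $\mathcal Q_j$ be the space of components $Q_j$ of those tuples in $\mathcal R$ whose later components vanish. Then $\dim\mathcal R=\sum_j\dim\mathcal Q_j$.

Differentiate such a relation in the free entries of $u_j$. The earlier terms and $\tilde X_j$ do not change. Hence $Q_j\tilde X_j$ is orthogonal to a subspace of dimension $p-\gamma_j$ that does not depend on the relation. At every point of $\Sigma$, the map $Q\mapsto Q\tilde X_j$ therefore has rank at most $\gamma_j$ on $\mathcal Q_j$.

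Now fix the layers before $j-1$, and choose the free rows of $u_{j-1}$ one at a time. Suppose that some nonzero $Q\in\mathcal Q_j$ annihilates the columns of $\tilde X_j$ chosen so far. By $(\ast)$, the next column can be chosen outside the kernel of $Q$. We thus reach a point at which the rank is at least $\min(\dim\mathcal Q_j,\,n-\gamma_{j-1})$. Since $n-\gamma_{j-1}>\gamma_j$, it follows that $\dim\mathcal Q_j\le\gamma_j$. This proves (6).

*Step 3: Transcendence of the states of $x^0$.* Let $\mathbb A$ be the field generated over $\mathbb R$ by the entries of $u$, of all states of $x^1,\dots,x^N$, and of $z_1$. Let $\mathbb B=\mathbb A(z_2,\dots,z_T)$. Working modulo constants, let $\mathcal B$ be the $\mathbb Q$-span of all preactivations. Let $\mathcal A$ be the $\mathbb Q$-span of those of $x^1,\dots,x^N$ together with those of $x^0$ in layer $0$.

A rational relation modulo $\mathcal A$ among the remaining $n(T-1)$ preactivations is a coordinate projection of a rational element of $\mathcal R$. By (6),
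$$\dim\mathcal B-\dim\mathcal A\ge n(T-1)-\gamma .$$

For a preactivation $f$, the functions $\tanh f$ and $\exp(2f)$ generate the same field. By (1), $\mathbb A$ is therefore generated by $u$ and the functions $\exp(2f)$, where $f$ runs over the preactivations that span $\mathcal A$. A rational relation among the $f$ modulo constants gives a multiplicative relation among these exponentials. Hence
$$\operatorname{trdeg}_{\mathbb R}\mathbb A\le pT+\dim\mathcal A .$$

The field $\mathbb B$ contains the coordinates of $\Sigma$, every preactivation $f$, and every $\exp(2f)$. Ax's theorem gives
$$\operatorname{trdeg}_{\mathbb R}\mathbb B\ge\dim\mathcal B+pT-\gamma .$$
Combining the three inequalities, $\operatorname{trdeg}(\mathbb B/\mathbb A)\ge n(T-1)-2\gamma$.

Put $\mathbb K=\mathbb K_{T+1}=\mathbb A(c)$. For $2\le j\le T$, put $\mathbb K_j=\mathbb K(z_j,\dots,z_T)$ and $e_j=n-\operatorname{trdeg}(\mathbb K_j/\mathbb K_{j+1})\ge0$. Since $c$ has at most $m-1$ nonconstant entries,
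$$\sum_{j=2}^Te_j\le2\gamma+m-1. \tag{7}$$

*Step 4: Zeros of the adjoint.* Let $D_j$ be the diagonal matrix with the positive entries
$$1-\tanh^2\big((u_j\tilde z_j)_a\big)=1-h^{-2}(z_{j+1,a}-z_{j,a})^2 .$$
Define $\lambda_T=R^\top c$ and $\lambda_j=(I+hW_j^\top D_j)\lambda_{j+1}$. The entries of $D_j$ and $\lambda_j$ lie in $\mathbb K_j$ for $j\ge2$. By the chain rule,
$$c^\top L(u,x^0)v=h\sum_{j=0}^{T-1}\lambda_{j+1}^\top D_jv_j\tilde z_j. \tag{8}$$
Let $\zeta_j$ count the entries of $\lambda_j$ that vanish identically on $\Sigma$. We claim that
$$\sum_{j=0}^{T-1}\zeta_j\le\gamma+m-1. \tag{9}$$

By the constant rank theorem, $c$ is constant on a submanifold $\Sigma'\subset\Sigma$ of codimension at most $\gamma+m-1$ in $\mathcal U$. Fix this value of $c$, and regard the $\lambda_j$ as functions on $\mathcal U$.

For $V\in\mathbb R^{n\times n}$, adding $[V\ \ {-Vz_j}]$ to $u_j$ changes no state of $x^0$ and no $\lambda_i$ with $i>j$. It adds $hV^\top D_j\lambda_{j+1}$ to $\lambda_j$, and this is an arbitrary vector if $\lambda_{j+1}\ne0$. Moreover, $\lambda_{j+1}\ne0$ implies that all later adjoints are nonzero. By this triangular structure, $(\lambda_j,\dots,\lambda_{T-1})$ is a submersion wherever $\lambda_{j+1}\ne0$.

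In case (b), $\lambda_1\ne0$ on $\Sigma'$, because the matrices $I+hW_j^\top D_j$ are invertible. In case (a), $\Sigma'$ has codimension less than $n$. If $\lambda_{j+1}\ne0$ at a point of $\Sigma'$, the submersion $\lambda_j$ cannot vanish identically on $\Sigma'$ near that point. Downward induction from $\lambda_T\ne0$ gives a point of $\Sigma'$ with $\lambda_1\ne0$.

In both cases, the entries of $\lambda_0,\dots,\lambda_{T-1}$ have independent differentials at some point of $\Sigma'$. At most $\operatorname{codim}\Sigma'$ of them can vanish on $\Sigma'$, which proves (9).

*Step 5: Cubic equations for the states.* The matrices $L(u,x^r)$, $r\ge1$, have entries in $\mathbb K$. Hence the $\mathbb K$-space
$$\mathcal V=\{v\in\mathbb K^{pT}\mid v_0=v_1=v_{T-1}=0,\ \ L(u,x^r)v=0\text{ for }1\le r\le N\}$$
has dimension at least $(T-3)p-Nm$. Evaluating (4) where no denominator vanishes shows that (8) is zero for every $v\in\mathcal V$.

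For $2\le j\le T-2$, let $\mathcal V_j$ be the space of components $v_j$ of those $v\in\mathcal V$ whose earlier components vanish. Then $\dim\mathcal V=\sum_j\dim\mathcal V_j$. Let $\mathcal V_j'\subset\mathcal V_j$ be the subspace on which row $a$ vanishes whenever $\lambda_{j+1,a}=0$ in $\mathbb K_{j+1}$. Its codimension is at most $(n+1)\zeta_{j+1}$.

Take a nonzero $v_j\in\mathcal V_j'$ and a corresponding $v$. The terms of (8) after the $j$th lie in $\mathbb K_{j+1}$. With the convention $Y_{n+1}=1$, the vector $z_j$ is therefore a zero of
$$\sum_{a=1}^n\sum_{b=1}^{n+1}\lambda_{j+1,a}\big(1-h^{-2}(z_{j+1,a}-Y_a)^2\big)(v_j)_{ab}Y_b+\theta\ \in\ \mathbb K_{j+1}[Y_1,\dots,Y_n] \tag{10}$$
for some $\theta\in\mathbb K_{j+1}$.

The monomials $Y_a^2Y_b$ are distinct for distinct positions $(a,b)$. Order the positions by a graded order on these monomials. The leading monomial of (10) is the one attached to the largest nonzero position of $v_j$. Indeed, the cubic part of (10) is
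$$-h^{-2}\sum_{a,b\le n}\lambda_{j+1,a}(v_j)_{ab}Y_a^2Y_b .$$
If this part is zero, then only the last column of $v_j$ is nonzero, and the quadratic part is $-h^{-2}\sum_a\lambda_{j+1,a}(v_j)_{a,n+1}Y_a^2$.

An echelon basis of $\mathcal V'_j$ thus yields $\dim\mathcal V_j'$ distinct leading monomials of polynomials that vanish at $z_j$. Apply the result on leading ideals over $\mathbb K_{j+1}$. It gives a set $J$ of $n-e_j$ indices such that none of these positions has both $a\in J$ and $b\in J\cup\{n+1\}$. Therefore
$$\dim\mathcal V_j'\le n(n+1)-(n-e_j)(n-e_j+1)\le2ne_j .$$
It follows that $\dim\mathcal V_j\le2ne_j+(n+1)\zeta_{j+1}$. Summing over $j$ and using (7) and (9) gives (5). $\square$

**Proof of Theorem 1.** Adding the inputs one at a time shows that
$$\mathcal N(X)=\bigcup_{i=1}^N\mathcal N\big(x^i,\{x^1,\dots,x^{i-1}\}\big)\ \cup\bigcup_{z\in\mathbb R^{\bar n}\setminus X}\mathcal N(z,X).$$
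By (D2), the union over $z$ lowers the codimension by at most $\bar n$. Proposition 1(a) with $m=n_o$ now gives (a).

For (b), consider one of the sets $\mathcal N(z,X')$ in this union. Select $\lfloor T/T_0\rfloor$ disjoint blocks of $T_0$ consecutive layers. For $u\in\mathcal U_0$, the states that enter a block are distinct. Regard the block as a network with readout $R=I$. Since $Nn\le(T_0-11)p$, Proposition 1(b) applies with $m=n$. For each value of the earlier layers, the exceptional controls of the block have codimension at least $n$.

Suppose that some block is not exceptional. Variations within it then move the exit state of $z$ in every direction while fixing the exit states of $X'$ to first order. The later layers have invertible Jacobians, so $u\notin\mathcal N(z,X')$. Hence every block is exceptional on $\mathcal N(z,X')\cap\mathcal U_0$. By (D2), this set has codimension at least $n\lfloor T/T_0\rfloor$, and (b) follows. $\square$

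The remaining proofs use two lemmas. The first is the standard dimension count (compare [7, 8]).

**Lemma 1.** *(i) Let $Y$ be definable and let $V$ be a definable manifold. Suppose that every fiber over $Y$ of a definable set $H\subset Y\times V$ has codimension at least $e$ in $V$. For almost every $v\in V$, the fiber of $H$ over $v$ has dimension at most $\dim Y-e$.*

*(ii) Let $\pi:\mathcal Z\to\mathcal T$ be an analytic map of manifolds with $\dim\mathcal Z-\dim\mathcal T=e>0$. The fiber through almost every point has dimension at least $e$. A Borel set that meets each fiber in at most one point is null.*

*Proof.* (i) By (D2), $\dim H\le\dim Y+\dim V-e$. By (D2) again, the points $v$ with larger fibers form a set of dimension less than $\dim V$.

(ii) The rank of $\pi$ is locally constant outside a null set. There, $\pi$ is locally a coordinate projection with fibers of dimension at least $e$. Apply Fubini's theorem in countably many such charts. $\square$

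**Lemma 2.** *Under Assumptions 1 and 2, almost surely, $u^k$ separates $X$ for every $k\ge1$.*

*Proof.* Call a definable subset of $\mathcal U$ *thin* if its codimension exceeds $2n_o$. By Assumption 1 and Theorem 1(a), $\mathcal N(X)$ is thin. We show by induction that, for each thin set $H$ and each $k\ge1$, we have $u^k\notin H$ almost surely.

The matrix applied to $\xi^0$ in (2) is the identity on $\ker(u^0,X_0)$. Hence $u^1$ has a density on an affine subspace of codimension at most $2n_o$. This settles $k=1$.

For the inductive step, fix a nonempty $X'\subset X$ and put $\Psi(u,\xi)=u-\alpha(\tilde T^u_{X'})^S\xi$. This map is definable, and it is analytic where $u$ is regular for $X$. Let $H'$ be the set of regular $u$ for which $\{\xi\mid\Psi(u,\xi)\in H\}$ has dimension $pT$. Consider
$$G=\{(u,\xi)\mid u\in H',\ \Psi(u,\xi)\in H,\ \det\partial_u\Psi(u,\xi)\ne0\}.$$
The determinant is a polynomial in $\xi$ that equals $1$ at $\xi=0$. Hence every fiber of $G$ over $H'$ has dimension $pT$. Every fiber over a point $\xi$ has dimension at most $\dim H$, because $\Psi(\cdot,\xi)$ is a local diffeomorphism at its points. By (D2), $\dim H'\le\dim H$, so $H'$ is thin.

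By induction, $u^k$ is almost surely regular and outside $H'$ for each of the finitely many choices of $X'$. Since $\xi^k$ has a conditional density, $u^{k+1}\notin H$ almost surely. $\square$

**Proof of Theorem 2.** Fix $k$ and $K$. Let $Y_k=\mathbb R^{\bar n}\setminus X$ and $Y_{t+1}=\{z\in Y_t\mid L(u^t,z)v^t=0\}$.

Condition on the past at iteration $t\ge k$. The set $Y_t$ is then a fixed definable set, and $v^t$ has a density on $V=\ker(u^t,X_t)$. By Lemma 2, $L(u^t,z)$ maps $V$ onto $\mathbb R^{n_o}$ for every $z\notin X_t$. Lemma 1(i) gives $\dim Y_{t+1}\le\dim Y_t-n_o$ almost surely. In addition, $L(u^t,z)v^t\ne0$ almost surely for each of the finitely many $z\in X\setminus X_t$.

Thus $Z_{k,K}\setminus X_{k,K}=Y_{k+K}$, and this set has dimension at most $\bar n-Kn_o$. A definable set of dimension zero is finite. $\square$

**Proof of Theorem 3.** There are finitely many schedules specifying which agents are protected at iterations $0,\dots,t-1$. Fix one in which $q$ is protected $K$ times, with $Kn_o<\bar n$.

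Let $\mathcal Z$ be the set of tuples $(x^q,u^1,\dots,u^t)$ such that:

- $x^q$ differs from the other inputs;
- $u^k$ is regular for $X$ for $1\le k<t$;
- $u^{k+1}-u^k\in\ker(u^k,X_k)$ for $0\le k<t$.

Each iteration attaches an affine bundle over an open subset of the preceding space, so $\mathcal Z$ is an analytic manifold. Given the data and the past, $u^{k+1}$ has a density on its affine fiber. By Lemma 2 and induction, the law of the tuple, restricted to the event that this schedule occurs, is absolutely continuous on $\mathcal Z$.

Define a manifold $\mathcal T$ of tuples $(u^1,\dots,u^t)$ in the same way, with $x^q$ deleted from $X$ and from every $X_k$. Each of the $K$ deletions enlarges a fiber by $n_o$ dimensions. Hence $\dim\mathcal Z-\dim\mathcal T=\bar n-Kn_o>0$.

Forgetting $x^q$ defines an analytic map $\mathcal Z\to\mathcal T$. The set on which $\hat x$ is correct meets each fiber at most once, so it is null by Lemma 1(ii). $\square$

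**Proof of Theorem 4.** In case (a), $\dim\mathcal N(X)<pT$. Apply (D2) to the graph of $u\mapsto(F(u,x^r))_r$ over $\mathcal N(X)$. For $y$ outside a null set, it gives $\dim(\mathcal N(X)\cap\mathcal M_y)<pT-Nn_o$. In case (b), Theorem 1(b) gives $\dim(\mathcal N(X)\cap\mathcal U_0)<pT-Nn_o$. In both cases, every $u^k$ separates $X$ almost surely.

For $z\notin X$, the restriction of $F(\cdot,z)$ to $\mathcal M_y$ is a submersion at each separating control. Hence
$$\{u\in\mathcal M_y\setminus\mathcal N(X)\mid F(u,z)=y^\ell\}$$
has codimension at least $n_o$ in $\mathcal M_y$. Start from $\mathbb R^{\bar n}\setminus X$ and apply Lemma 1(i) conditionally $K$ times, with $V=\mathcal M_y$. This gives the upper bound. Since $\mathcal I_\Gamma(x^\ell)\cap X=\{x^r\mid y^r=y^\ell\}$, equation (3) follows.

For the converse, we may assume $Kn_o<\bar n$. The tuples $(x^\ell,u^1,\dots,u^K)$ with all $u^k\in\mathcal M_y$ form an analytic manifold $\mathcal Z$ of dimension $\bar n+K(pT-Nn_o)$. By regularity, its projection to $x^\ell$ is a submersion, so the law of the tuple is absolutely continuous on $\mathcal Z$.

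Let $\mathcal M'$ be the memorizing manifold of the other $N-1$ samples. Forgetting $x^\ell$ maps $\mathcal Z$ to $(\mathcal M')^K$, whose dimension is smaller by $\bar n-Kn_o$. The fiber over $\Gamma$ is contained in $\mathcal I_\Gamma(x^\ell)\times\{\Gamma\}$. Lemma 1(ii) completes the proof. $\square$

## 5 Numerical Examples

We evaluate the bounds for the two networks of [1], both with $T=100$. Both satisfy $n\ge\bar n+3n_o$. The entries below come from the theorems and are not experimental.

| Task | $(\bar n,n,n_o)$ | Updates sufficient in Theorem 2 | Largest $N$ in Assumption 1 | Largest $N$ in Theorem 4(b) |
|---|---|---|---|---|
| Circle | $(2,10,2)$ | 2 | 5,060 | 33 |
| MNIST | $(784,834,10)$ | 79 | 6,406,788 | 588 |

A teacher phase in [1] takes about $10^3$ updates, so the threshold is passed early in a single phase. For the MNIST network, Theorem 3 shows that 78 protected updates do not suffice to recover an input drawn from a density. With the value $S=500$ reported for the circle task, Corollary 1 applies to as many as 249 samples.

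## 6 Conclusion and Future Work

In a tanh residual network, protecting a dataset leaves the output at every other input free to move, up to nearly the capacity of the network. Noisy TwF updates therefore single out the protected inputs at the sharp threshold $\bar n/n_o$. Neither stronger teacher noise nor more secure gossip changes this threshold.

These results concern identifiability from exact observations. We have not bounded the running time or the numerical conditioning of recovery. For finite $S$, we make no claim about an observer who sees only the controls. These questions remain open, as does the largest $N$ for which (3) holds for all labels.
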